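# Escaping the Selectivity Trap: Under Term Independence, Robust Identifiability Suffices for Dimension-Free Nonparametric Recovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filtering system receives judgments only for the documents it retrieves. Its threshold, however, should depend on the score distribution of all relevant documents. We study when this distribution can be recovered without retrieving anything extra. We assume that the filter is known and that the term weights of a relevant document are independent. Their distributions are unknown and arbitrary.

Our main theorem shows that, when recall is bounded below, the only obstacle is a second independence model whose retrieved documents look nearly the same. If there is no such model, one universal procedure turns retrieved documents into a nearly unbiased relevant document. The number of documents it needs is polynomial in the inverse accuracy and the inverse identifiability margin, and does not depend on the number of terms. If the filter also retains a fixed fraction of the variance of every additive statistic, $O(\log^2(1/\varepsilon))$ documents give error $\varepsilon$.

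For monotone filters in which no single term weight makes retrieval too unlikely, we give an incremental method that stores one document, and we prove a dimension-free spectral gap for it. It estimates the contingency table at all thresholds simultaneously, at the square-root rate.

## 1. INTRODUCTION

A filter has to decide, document by document, what the user will see. The score-distributional (S-D) method of Arampatzis and van Hameren [1] sets its threshold from the score distributions of the relevant and non-relevant classes. Once these and the class sizes are known, any function of the contingency table can be optimized.

The relevant class is the difficult one, because documents below the threshold are never judged. A system that fits only what it has seen may raise its threshold, see less, and raise it again. This is the *selectivity trap*. The remedy suggested in [1, Sec. 5.6] is to deliver some low-scoring documents on purpose, at the user's expense.

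We show that the independence model of [1] offers another remedy. The term weights of missed documents also occur in retrieved documents, in different combinations. Suitable recombination can therefore reconstruct the missed part of the class. It can do so from far fewer documents than there are terms, when estimating the model itself is impossible.

Sec. 2 defines the problem and reviews earlier methods. Sec. 3 characterizes recoverability for arbitrary filters, and Sec. 4 gives a condition for fast recovery. Sec. 5 develops an incremental method for monotone filters.

## 2. THE SELECTIVITY TRAP

A document is a tuple $x=(x_1,\dots,x_m)\in\mathbb R^m$ of term weights.

ASSUMPTION 1. *Relevant documents are drawn independently from an unknown product measure $\mu=\mu_1\otimes\cdots\otimes\mu_m$.*

The factors may be discrete, continuous or mixed, and may all differ. Nothing is assumed about non-relevant documents.

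A *filter* is a known measurable function $w:\mathbb R^m\to[0,1]$, giving the probability that a document is retrieved. Write $\mu(f)=\int f\,d\mu$. The *recall*, assumed positive, and the law of a retrieved relevant document are

$$\alpha=\mu(w),\qquad \mu_w(dx)=w(x)\,\mu(dx)/\alpha. \tag{1}$$

For a set $S$ of terms, let $g_S(x_S)=\mathsf E_\mu(w\mid x_S)$, and write $g_i=g_{\{i\}}$. We denote total variation distance by $d$ and relative entropy by $\mathrm{KL}$. The letters $c,C$ stand for positive absolute constants.

A *recovery procedure* receives $n$ independent documents from $\mu_w$ and outputs one document. Its *error* is the total variation distance between $\mu$ and the law of the output, taken over both the inputs and the procedure's coins.

Recovery solves the estimation problem of the S-D method. If a procedure with error $\varepsilon$ is run on $N$ disjoint batches, its outputs estimate the distribution function of any fixed score within $\varepsilon+O(N^{-1/2})$, uniformly in the threshold. Averaging $w$ over the outputs estimates recall.

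### 2.1 Parametric Corrections

Zhang and Callan [20] correct the selection bias by maximum likelihood within a parametric score model. Truncated normal–exponential models are developed in [2]. Both approaches rely on an assumed shape for the unobserved scores.

The learning literature treats truncated Gaussians [6, 14] and truncated Boolean product distributions [11, 4]. The closest work is by Fotakis, Kalavasis and Tzamos [11], who propose generating untruncated samples from truncated ones. Their sampler concerns binary coordinates, requires a local connectivity condition called fatness, and has an overhead of order $\log m$. Chauhan and Panageas [4] weaken fatness and improve the parameter estimates, with sample sizes that still grow with $m$. Nonparametric extrapolation is studied in [7] under smoothness assumptions.

### 2.2 The Product-Limit Method

For two independent variables observed only when one exceeds the other, Lynden-Bell's estimator [15, 19] recovers both distributions under a support condition, with no parametric assumption. This is our problem with $m=2$ and a linear threshold.

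Our results extend these approaches in three ways.

1. They allow arbitrary weight distributions, with sample sizes independent of $m$.
2. They cover arbitrary filters, under an identifiability condition that is also necessary.
3. For linear thresholds, if no single weight lowers the chance of retrieval by more than a constant factor, the sample size is only polylogarithmic in $1/\alpha$.

## 3. IDENTIFIABILITY SUFFICES

DEFINITION 1. *Let $0<\varepsilon,\delta\le1$. The pair $(\mu,w)$ is $(\varepsilon,\delta)$-identifiable if every product probability measure $\nu\ll\mu$ with $\nu(w)\ge\varepsilon$ and $d(\nu_w,\mu_w)\le\delta$ satisfies $d(\nu,\mu)\le\varepsilon$.*

This condition compares only two models at a time. Such a condition does not bound the cost of learning $\mu$, which can be infinite even without a filter. We show that it does bound the cost of recovery.

### 3.1 The Rearrangement Method

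Write $n\ge4$ retrieved documents as the rows of an $n\times m$ array, and put $k=\lfloor\sqrt n\rfloor$. The method has three steps:

- choose $j$ uniformly from $\{1,\dots,k\}$, and call the first $j$ rows *free*,
- permute every column, choosing the $m$ permutations with probability proportional to $\prod_{l>j}w(x^l)$, where $x^1,\dots,x^n$ are the resulting rows,
- output $x^1$.

The method uses nothing but $w$. Permutations compatible with a truncation are a familiar tool for testing independence [9]. Here, releasing a random number of rows from the constraint produces untruncated documents.

THEOREM 1. *Let Assumption 1 hold, let $w$ be any filter, and put $L=\log(e/\alpha)$.*

*(a) If $(\mu,w)$ is $(\varepsilon,\delta)$-identifiable and $n\ge CL^2/(\varepsilon\delta)^4$, the rearrangement method has error at most $3\varepsilon/\alpha$.*

*(b) If a product measure $\nu$ violates Definition 1, every procedure with $n\le\varepsilon/(2\delta)$ has error greater than $\varepsilon/4$ on $\mu$ or on $\nu$.*

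Part (b) is immediate. The two input laws, and hence the two output laws, differ by at most $n\delta\le\varepsilon/2$, whereas $d(\mu,\nu)>\varepsilon$.

### 3.2 Proof of Part (a)

We use the product test of Harrow and Montanaro [13, Theorem 1], in the following form. Let $\psi$ be a unit vector in a tensor product of $m$ Hilbert spaces. Let $\Pi_{\rm sym}$ project two copies of this space onto the vectors that are invariant under exchanging the two copies of any factor. Then

$$1-\sup_\phi|\langle\psi,\phi\rangle|^2\le\tfrac{512}{11}\bigl(1-\|\Pi_{\rm sym}(\psi\otimes\psi)\|^2\bigr), \tag{2}$$

where $\phi$ ranges over product unit vectors. The result is stated in finite dimensions. Both sides are continuous in $\psi$, so it extends to $L^2(\mu)=\bigotimes_iL^2(\mu_i)$.

Let $T$ be the list of the $m$ column multisets. Under $\mu^n$, given $T$, the columns are permuted independently and uniformly. Put

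$$p_j=\mu^j\otimes\mu_w^{\,n-j},\qquad Z_j(T)=\mathsf E_{\mu^n}\Bigl(\prod_{l>j}\frac{w(x^l)}{\alpha}\Bigm|T\Bigr).$$

The input has law $p_0$, and the method samples from $p_j(\cdot\mid T)$. Given $j$, the rearranged array therefore has law $\pi_j=(Z_0/Z_j)\,p_j$. Since $w\le1$, we have $Z_0\le\alpha^{-j}Z_j$, and so

$$\mathrm{KL}(\pi_j\|p_j)\le jL. \tag{3}$$

The law $\pi_j$ is invariant under permuting the free entries of any column.

**Step 1: the output is retrieved often enough.** By symmetry of the free rows, $\mathsf E_{p_j}(w(x^1)\mid T)=\alpha Z_{j-1}/Z_j$. These ratios telescope, so Jensen's inequality gives

$$\mathsf E\,w(x^1)=\frac\alpha k\sum_{j=1}^k\mathsf E_{p_0}\frac{Z_{j-1}}{Z_j}\ge\alpha\exp\Bigl(\frac1k\,\mathsf E_{p_0}\log\frac{Z_0}{Z_k}\Bigr)\ge\alpha. \tag{4}$$

The last expectation is nonnegative because it is a relative entropy between two laws of $T$. This step is the reason for randomizing $j$.

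**Step 2: the output is nearly a mixture of product measures.** We reduce correlations by conditioning, as in [16]. Fix $j\ge2$. Let $e_\ell$ be the expected relative entropy, with respect to $\mu$, of $x^1$ given $\ell$ other free rows. Exchangeability, the chain rule and (3) give

$$\sum_{\ell<j}e_\ell\le jL,\qquad e_{\ell+1}-e_\ell=I(x^1;x^2\mid x^3,\dots,x^{\ell+2})\ge0.$$

Thus $e_{\lfloor j/2\rfloor}\le2L$, and for some $\ell<\lfloor j/2\rfloor$ the mutual information is at most $6L/j$. Let $\mathcal G$ denote the $\ell$ conditioning rows, and let $\nu$ be the law of $x^1$ given $\mathcal G$.

Let $\Gamma$ be the law of $(x^1,x^2)$ given $\mathcal G$. Both its marginals equal $\nu$, and it is invariant under exchanging $x^1_i$ with $x^2_i$, for each $i$. The square root of its density is therefore a unit vector fixed by $\Pi_{\rm sym}$. With $\psi=\sqrt{d\nu/d\mu}$, Jensen's inequality yields

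$$\|\Pi_{\rm sym}(\psi\otimes\psi)\|^2\ge\Bigl\langle\sqrt{d\Gamma/d\mu^2},\,\psi\otimes\psi\Bigr\rangle^2\ge e^{-\mathrm{KL}(\Gamma\|\nu\otimes\nu)}.$$

Choose a nearly optimal $\phi$ in (2), measurably from a countable dense set, and let $\nu'=|\phi|^2\mu$. This is a product measure, and $d(\nu,\nu')^2\le1-|\langle\psi,\phi\rangle|^2$. Hence

$$\mathsf E\,d(\nu,\nu')\le C\sqrt{L/j}. \tag{5}$$

For $j=1$, take $\mathcal G$ empty and $\nu'=\mu$. Then (5) is trivial.

**Step 3: the components look right after filtering.** Define

$$D(\nu)=\sup_{0\le f\le1}\bigl[\nu(wf)-\nu(w)\mu_w(f)\bigr]=\nu(w)\,d(\nu_w,\mu_w),$$

with $D(\nu)=0$ if $\nu(w)=0$. The function $w\cdot(f-\mu_w(f))$ has oscillation at most 1, so $D$ is 1-Lipschitz with respect to $d$.

The measure $w(x^1)\pi_j$ is invariant under exchanging rows 1 and $n$. For every $f$ with values in $[0,1]$, therefore,

$$\mathsf E\bigl[w(x^1)f(x^1,\mathcal G)\bigr]=\mathsf E\bigl[w(x^1)f(x^n,\mathcal G)\bigr].$$

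Relative entropy with respect to a product measure is superadditive. By (3) and symmetry, the expected relative entropy of $x^n$ given the free rows, with respect to $\mu_w$, is at most $jL/(n-j)$. By Pinsker's inequality, replacing $x^n$ on the right by an independent draw from $\mu_w$ changes the expectation by at most $\sqrt L\,n^{-1/4}$. Optimizing $f$ for each value of $\mathcal G$ gives

$$\mathsf E\,D(\nu)\le\sqrt L\,n^{-1/4}. \tag{6}$$

**Step 4: almost all components are close to $\mu$.** Average over $j$ as well, and put $\xi=C\sqrt L\,n^{-1/4}$. By (4)–(6),

$$\mathsf E\,d(\nu,\nu')\le\xi,\qquad \mathsf E\,D(\nu')\le\xi,\qquad \mathsf E\,\nu'(w)\ge\alpha-\xi.$$

Call $\nu'$ *good* if $d(\nu',\mu)\le\varepsilon$. A good $\nu'$ has $\nu'(w)\le\alpha+\varepsilon$. By identifiability, any other $\nu'$ has $\nu'(w)<\varepsilon$ or $d(\nu'_w,\mu_w)>\delta$. In both cases $\nu'(w)\le\varepsilon+D(\nu')/\delta$. It follows that

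$$\alpha-\xi\le\alpha\,\mathsf P(\text{good})+\varepsilon+\xi/\delta.$$

The output has law $\mathsf E\,\nu$. Its distance from $\mu$ is at most

$$\xi+\varepsilon+\mathsf P(\text{not good})\le(2\varepsilon+3\xi/\delta)/\alpha.$$

The assumption on $n$ makes $\xi\le\varepsilon\delta/3$. ∎

## 4. FAST RECOVERY

Theorem 1 allows very weak identifiability, and its cost is polynomial in $1/\varepsilon$. In regular problems the cost is much lower.

The infinitesimal changes of a product measure are described by *additive* functions $u(x)=\sum_iu_i(x_i)$. The worst-case ratio of Fisher information in a retrieved document to that in an unfiltered one is therefore

$$\kappa=\inf_u\frac{\operatorname{Var}_{\mu_w}u}{\operatorname{Var}_\mu u}, \tag{7}$$

where $u$ ranges over nonconstant additive functions in $L^2(\mu)$.

THEOREM 2. *For all $\chi,\varepsilon\in(0,\frac12]$ there is a procedure that uses at most*

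$$\chi^{-C}\log^2(1/\varepsilon)$$

*documents and has error at most $\varepsilon$, for every product measure $\mu$ and every filter $w$ with $\alpha\ge\chi$ and $\alpha\kappa\ge\chi$.*

Under these conditions, batching estimates any fixed score distribution from $n$ documents within $\chi^{-C}(\log n)/\sqrt n$. No monotonicity, smoothness or parametric form is required.

The proof, in App. A, has three stages. Theorem 1 supplies documents of moderate accuracy. These are used to build a small pool of documents with a controlled density. Finally, retrieved documents repeatedly replace parts of the pool, which removes the remaining bias.

## 5. PRACTICAL THRESHOLD OPTIMIZATION

The preceding methods save judgments but may be slow. Sampling the rearrangement by rejection can take $\alpha^{-n}$ trials on average. The usual retrieval filters admit a much simpler method.

Call $w$ *monotone* if it is nondecreasing in every term weight, after reversing the signs of some terms if necessary. Call it *linear* if $w(x)=\varphi(\langle q,x\rangle)$ for a query $q$ and a nondecreasing $\varphi$. Linear filters include both hard and soft thresholds.

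ASSUMPTION 2. *There is a $\beta>0$ such that $g_i\ge\beta$ almost surely, for every $i$.*

In words, no single weight vetoes retrieval. Some such condition is needed: if $g_i=0$ on a set of positive probability, that probability can be changed without changing $\mu_w$.

### 5.1 The Phantom Document

For documents $x,y$, let $(x^S,y^S)$ be the pair obtained by exchanging their weights on $S$. The system stores one *phantom* document $y$, initially a retrieved relevant document. Whenever another retrieved relevant document $x$ arrives, it performs the following update:

- choose $S\subseteq\{1,\dots,m\}$ with probability proportional to $w(x^S)$,
- replace $y$ by $y^S$, and discard $x$.

To choose $S$, flip a fair coin for each term and accept with probability $w(x^S)$, repeating if necessary. In equilibrium this takes at most $1/\alpha$ trials on average.

THEOREM 3. *Let Assumptions 1 and 2 hold. Put $b=\beta/\alpha$ if $w$ is linear, and $b=\beta$ if $w$ is merely monotone. The phantom chain is reversible with respect to $\mu$ and positive semidefinite, and its spectral gap is at least*

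$$\gamma=\frac{b}{6600\,\log(e/\beta)}. \tag{8}$$

*After $t$ updates, its error is at most $(1-\gamma)^t/(2\sqrt\alpha)$.*

The proof is in App. B. Unconstrained exchanges of coordinates are classical in recombination models [3]. Single-coordinate walks within a monotone subset of the cube are studied in [8, 5]. Their target is the conditioned measure, and their mixing times grow with $m$.

### 5.2 Estimating the Contingency Table

Suppose a stream contains an unknown number $r$ of relevant documents, of which $n$ are retrieved. Fix any score function, possibly different from the filter's own. Let $R_+(\theta)$ be the number of relevant documents in the stream that score above $\theta$.

Over the last $\lfloor n/2\rfloor$ phantoms, let $\hat\alpha$ be the average of $w$, and let $\hat F$ be the empirical distribution function of the scores. Set

$$\hat r=n/\hat\alpha,\qquad \hat R_+(\theta)=\hat r\,\bigl(1-\hat F(\theta)\bigr). \tag{9}$$

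The system sees every score, so it knows the total numbers of documents above and below $\theta$. The other three cells of the table follow by subtraction.

COROLLARY 1. *Under the conditions of Theorem 3, suppose $r\ge C/(\gamma\alpha^2)$. With probability at least $0.9$, all four cells are estimated within $C\alpha^{-1}\sqrt{r/\gamma}$, simultaneously for all $\theta$.*

The proof is in App. C. The bound involves neither the number of terms nor the number of non-relevant documents.

For example, $F_1=2R_+/(r+R_++N_+)$, where the total $R_++N_+$ above the threshold is known. On the event of the corollary, maximizing the estimated $F_1$ loses only $O(1/(\alpha\sqrt{\gamma r}))$ against the best threshold for the fully judged stream.

### 5.3 Adaptivity

Every filter preserves the same measure $\mu$. The query and threshold may therefore change between updates, provided that the sequence of filters is chosen independently of the documents fed to the phantom. If each filter satisfies the conditions of Theorem 3, the factor $(1-\gamma)^t$ becomes $\prod_{s\le t}(1-\gamma_s)$. One can arrange this by training queries on separate judgments, and by starting a new phantom whenever the old one has been used to change the threshold.

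### 5.4 Limits on Accuracy

PROPOSITION 1. *The following hold for binary terms and hard linear thresholds.*

*(a) For every $\beta\le\frac12$, there is a family with $m=2$ and $\alpha\ge\frac12$, satisfying Assumption 2, on which error $\varepsilon\le c$ requires $n\ge c\beta^{-1}\log(1/\varepsilon)$.*

*(b) For $n\ge1/\beta$, every estimator of recall errs by at least $c/\sqrt{\beta n}$ with probability at least $\frac14$, on some member of that family.*

*(c) There are pairs of models with $\beta/\alpha\ge\frac12$ and arbitrarily small $\alpha$ on which error $0.1$ requires $n\ge c\log(1/\alpha)$.*

The proof is in App. D. By (a), the sample size in Theorem 3 is optimal at constant recall, up to the factor $\log(e/\beta)$. By (c), even linear filters with $b\ge\frac12$ incur a cost logarithmic in $1/\alpha$.

## 6. CONCLUSIONS

Under term independence, with a known filter and recall bounded below, the selectivity trap can be escaped whenever the relevant class is robustly identifiable. Neither the number of terms nor the complexity of their weight distributions adds to the number of judgments required. For monotone filters without vetoes, one stored document is enough to generate the missing score statistics.

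Several questions remain. The exponents in Theorems 1 and 2 are not optimized, and we do not know a polynomial-time method for arbitrary filters. A logarithmic factor separates Theorem 3 from Proposition 1(a). All our guarantees depend on independence within the relevant class, and we have not tested the methods on text collections.

## APPENDIX

We use the orthogonal Hoeffding–Efron–Stein decomposition $f=\sum_Uf_U$ on a product space [10]. The component $f_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Its *degree* is $|U|$. A *$\rho$-random* subset contains each available coordinate independently with probability $\rho$.

## A. FAST RECOVERY FOR ARBITRARY FILTERS

The hypothesis gives $\alpha\operatorname{Var}_{\mu_w}u\ge\chi\operatorname{Var}_\mu u$ for additive $u$. For every $v$, we also have $\alpha\operatorname{Var}_{\mu_w}v\le\mu(v^2)$.

### A.1 Moderate Accuracy

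LEMMA 1. *For every $\varepsilon\le1$, the pair $(\mu,w)$ is $(\varepsilon,\chi^2\varepsilon^2/600)$-identifiable.*

*Proof.* Suppose $\nu$ is a counterexample. By mixing each factor with a small multiple of $\mu_i$, we may assume that $\nu$ has a positive density, that $d(\nu,\mu)>\varepsilon$, and that $d(\nu_w,\mu_w)\le\delta:=\chi^2\varepsilon^2/550$.

Put $z=\sqrt{(\alpha/\nu(w))\,d\nu/d\mu}$, so that $z^2$ is a density of $\nu_w$ with respect to $\mu_w$. For $0<t\le1$,

$$\mu_w\bigl((z^t-1)^2\bigr)\le\mu_w\bigl((z-1)^2\bigr)\le2\delta.$$

In particular $\mu(z^{2t})\ge\alpha\mu_w(z^{2t})\ge\alpha/4$. The product unit vector $\phi=z^t/\sqrt{\mu(z^{2t})}$ thus satisfies

$$\alpha\operatorname{Var}_{\mu_w}\phi\le8\delta. \tag{10}$$

The quantity $s=1-\mu(\phi)^2$ is continuous in $t$ and tends to zero as $t\to0$. At $t=1$ it is at least $d(\nu,\mu)^2$. Choose $t$ so that $s=\chi\varepsilon^2/16$.

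Write $\phi=\mu(\phi)+u+v$, where $u$ has degree one and $v$ collects the higher degrees. Since $\phi$ is a product unit vector, the numbers $\|\phi_U\|^2$ are the probabilities of a random set $U$ with independent memberships. This set is nonempty with probability $s$. Given its first element, it has a later one with probability at most $s$. Hence $\|v\|^2\le s^2$ and $\|u\|^2\ge s-s^2$. Therefore

$$\alpha\operatorname{Var}_{\mu_w}\phi\ge\Bigl(\sqrt{\chi(s-s^2)}-s\Bigr)^2\ge\frac{\chi s}4=\frac{\chi^2\varepsilon^2}{64},$$

which contradicts (10). ∎

By Theorem 1, we can now produce a document with error $\zeta$ from $(\chi\zeta)^{-C}$ inputs. We call such documents *fillers*.

### A.2 Controlling the Density

Apply the variance condition to the indicator of an event in coordinate $i$, with probability $p\in(0,1)$ under $\mu$ and $p'$ under $\mu_w$. This gives

$$\chi p(1-p)\le\alpha p'(1-p')\le p'(1-p).$$

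Thus $p'\ge\chi p$ for every such event. It follows that $g_i\ge\beta:=\chi^2$ almost surely.

LEMMA 2. *If $S$ is $\rho$-random and $x\sim\mu$, then $\mathsf P(g_S(x_S)<\beta/2)\le C\rho^2/\beta^4$.*

*Proof.* Write $g_S=\alpha+\sum_iX_i+v$, where $X_i=1_{\{i\in S\}}(g_i-\alpha)$. The $X_i$ are independent and centered. Orthogonality of the components of $w$ gives $\sum_i\mathsf EX_i^2\le\rho$ and $\mathsf Ev^2\le\rho^2$. Hence $|v|>\beta/4$ has probability at most $16\rho^2/\beta^2$.

Suppose $|v|\le\beta/4$ and $g_S<\beta/2$. Since $\alpha\ge\beta$ and $\alpha+X_i\ge\beta$, the sum $\sum_iX_i$ is below $-\beta/4$, and remains so after any one term is deleted. Delete the term at which the partial sums first exceed $\beta/8$ in absolute value. The later terms must then sum to less than $-\beta/8$. By independence and the inequalities of Kolmogorov and Chebyshev, this has probability at most $(64\rho/\beta^2)^2$. ∎

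We build a document as follows. Assign each term independently and uniformly to one of $M$ blocks. For each block $S$, repeat these steps with fresh inputs until a candidate is accepted:

- take the candidate $a=x_S$ from a retrieved document,
- complete $a$ by the weights of a fresh filler outside $S$ and apply the filter, repeating until it retrieves the completion or $t$ trials have been made,
- if $\tau$ trials were made, accept $a$ with probability $\tau/t$.

The accepted block has density proportional to $h(a)=g_S(a)\,\mathsf E(\tau\mid a)$ with respect to $\mu_S$. Each trial succeeds with a probability $\tilde g$ within $\zeta$ of $g_S(a)$, and $\mathsf E(\tau\mid a)=\sum_{l=0}^{t-1}(1-\tilde g)^l$. Therefore

$$1-(1-g_S)^t-t^2\zeta\le h\le1+t^2\zeta,\qquad \mu_S(h)\ge\alpha.$$

Use $\log(1/z)\le(1-z)_+/\alpha$ for $z\ge\alpha$. Given the partition, the assembled document has density at most $e^\Lambda$, where

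$$\Lambda=\frac1\chi\sum_{\text{blocks }S}\Bigl[2t^2\zeta+\mu\bigl((1-g_S)^t\bigr)\Bigr].$$

By Lemma 2,

$$\mathsf E\Lambda\le\chi^{-1}\bigl[2Mt^2\zeta+C/(M\beta^4)+Me^{-\beta t/2}\bigr].$$

Choose $M$, then $t$, then $1/\zeta$, each at most $\chi^{-C}$, so that $\mathsf E\Lambda\le\chi/128$. We then also have $0\le\Lambda\le3M/\chi$.

Build $k$ such documents independently, as the rows of a pool $Y$. By Chernoff's bound, the partitions satisfy $\sum\Lambda\le\chi k/64$, except with probability $e^{-c\chi^2k/M}$. Given such partitions, the density $h_0$ of the pool with respect to $\mu^k$ obeys

$$\|h_0-1\|_2^2\le\|h_0\|_\infty\le e^{\chi k/64}. \tag{11}$$

Each candidate is accepted with probability at least $1/t$. So $2kMt$ candidates suffice, except with probability $e^{-kM/4}$. The pool therefore costs $\chi^{-C}k$ documents.

### A.3 Removing the Remaining Bias

A *transversal* $J$ consists of one cell from each column of the pool, and defines a document $Y_J$. At the times of a rate-one Poisson process, choose $J$ uniformly. With probability $w(Y_J)$, overwrite its cells with a fresh retrieved document. This resembles persistent contrastive divergence [18], with the pool itself serving as the model.

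The generator is $-Q$, where $Q=\mathsf E_JQ_J$ and

$$Q_JF=w(Y_J)\Bigl(F-\int F(x,Y_{J^c})\,\mu_w(dx)\Bigr).$$

On $L^2(\mu^k)$, the operator $Q_J$ is self-adjoint. Its quadratic form is $\alpha$ times the expected $\mu_w$-variance over the cells of $J$. In particular $0\le Q_J\le I$.

We do not need a spectral gap for $Q$. It is enough to show decay in a norm that discounts high degrees. Let $A$ multiply the component $F_U$ by $2^{-|U|}$, where $U$ is now a set of cells.

LEMMA 3. *If $k\ge6$ and $F$ has mean zero, then*

$$\langle QF,AF\rangle\ge\frac{\chi}{4k}\langle F,AF\rangle-2e^{-\chi k/32}\|F\|^2.$$

*Proof.* Fix $J$ and factor $A=A_JA_{J^c}$. The second factor commutes with $Q_J$. Write $A_{J^c}^{1/2}F=F_0+u+v$, according to whether $|U\cap J|$ is zero, one or larger. Then

$$Q_JF_0=0,\qquad A_Ju=u/2,\qquad \|A_Jv\|\le\|v\|/4.$$

Put $a^2=\langle Q_Ju,u\rangle$. Since $u$ is centered and additive in the cells of $J$, we have $a^2\ge\chi\|u\|^2$. The Cauchy–Schwarz inequality for $Q_J$ gives

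$$\langle Q_JF,AF\rangle\ge\tfrac12a^2-\tfrac34a\|v\|-\tfrac14\|v\|^2\ge\tfrac\chi4\|u\|^2-\|v\|^2.$$

Average over $J$. With $N=|U\cap J|$, the coefficient of $\|F_U\|^2$ in this lower bound is

$$2^{-|U|}\Bigl[\tfrac\chi2\,\mathsf P(N=1)-\mathsf E\bigl(2^N1_{\{N\ge2\}}\bigr)\Bigr]. \tag{12}$$

The variable $N$ is a sum of independent indicators with mean $\lambda=|U|/k$, so $\mathsf E\binom Nl\le\lambda^l/l!$. Hence $\mathsf P(N=1)\ge\lambda-\lambda^2$, and the expectation in (12) is at most $2\lambda^2e^{2\lambda}$.

If $0<\lambda\le\chi/16$, the bracket is at least $\chi\lambda/4\ge\chi/(4k)$. If $\lambda>\chi/16$, then (12) is at least $-2^{-|U|}e^\lambda\ge-e^{-\chi k/32}$. Components of the latter kind also contribute at most $e^{-\chi k/32}\|F\|^2$ to $\langle F,AF\rangle$. ∎

Let $h_s=e^{-sQ}h_0$ be the density at time $s$, and put $E(s)=\langle h_s-1,A(h_s-1)\rangle$. The $L^2$ norm of $h_s-1$ does not increase, so Lemma 3 gives

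$$E'(s)\le-\frac{\chi}{2k}E(s)+4e^{-\chi k/32}\|h_0-1\|^2.$$

At $s=k^2/16$, using (11), we obtain $E(s)\le(9k/\chi)\,e^{-\chi k/64}$.

At that time, output a uniformly chosen transversal. For $0\le f\le1$, let $\bar f(Y)=\mathsf E_Jf(Y_J)$. Each component $f_U$ is spread equally over $k^{|U|}$ orthogonal components of $\bar f$. Thus

$$\|A^{-1/2}\bar f\|^2=\sum_U(2/k)^{|U|}\|f_U\|^2\le1.$$

The bias $|\langle h_s-1,\bar f\rangle|$ is therefore at most $\sqrt{E(s)}$.

Abort, with an arbitrary output, if more than $2kMt$ candidates or $k^2$ Poisson steps are needed. Taking $k=\lceil\chi^{-C}\log(1/\varepsilon)\rceil$ makes the bias and all exceptional probabilities sum to at most $\varepsilon$. The total number of inputs is at most $\chi^{-C}k+k^2$. This proves Theorem 2. ∎

## B. THE SPECTRAL GAP OF THE PHANTOM

Exchanges preserve $\mu\otimes\mu$. The update therefore resamples $(x,y)\sim\mu_w\otimes\mu$ given the unordered pairs $\{x_i,y_i\}$. For bounded $f$, let $H(x,y)$ be the conditional expectation of $f(y)$ given these pairs, set to zero where it is undefined. It is invariant under every exchange.

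The transition operator $P$ is a conditional expectation followed by its adjoint. So it is self-adjoint and positive semidefinite, and

$$\alpha\langle f,(I-P)f\rangle=\|R\|^2,\qquad R(x,y)=\sqrt{w(x)}\,\bigl(f(y)-H(x,y)\bigr). \tag{13}$$

From here on, $x$ and $y$ are independent with law $\mu$, and norms refer to this law. Put $\eta=1/(200\log(e/\beta))$. Let $G$ be the event that both $g_S(x_S)$ and $g_S(y_S)$ are at least $\beta/2$.

LEMMA 4. *Let $S$ be a $\rho$-random subset of a fixed set of terms, with $\rho\le\eta$. For square-integrable Hilbert-valued functions $u_i$, let $X=\sum_{i\in S}(u_i(x_i)-u_i(y_i))$. Then $\mathsf E(1_G|X|^2)\ge\frac12\mathsf E|X|^2$.*

*Proof.* We use Shearer's inequality, in the form

$$\mathsf E_S\,\mathrm{KL}(\nu_S\|\mu_S)\le\rho\,\mathrm{KL}(\nu\|\mu)\qquad(\mu\text{ a product measure}).$$

It follows from the chain rule, since conditioning on more coordinates increases each term. Also, $z\log z-z+1$ is nonnegative and exceeds $1/7$ for $z\le\frac12$. Consequently, if $\nu$ has density at most $1/\beta$, its marginal density on $S$ is below $\frac12$ with probability at most $7\rho\log(1/\beta)\le0.035$.

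Apply this to $\mu_w$, whose marginal density is $g_S/\alpha$. Apply it also to $\mu_w$ conditioned on coordinate $i\in S$, whose marginal density on $S\setminus\{i\}$ is $g_S/g_i$. Since $\alpha,g_i\ge\beta$, we get

$$\mathsf P(G^c)\le0.07,\qquad \mathsf P(G^c\mid i\in S,x_i,y_i)\le0.07.$$

Write $X=\sum_iX_i$, including the factor $1_{\{i\in S\}}$ in $X_i$, and put $\sigma^2=\mathsf E|X|^2$. The $X_i$ are independent and centered, so $\mathsf E(\sum_{i\ne l}\langle X_i,X_l\rangle)^2\le2\sigma^4$. Treating the diagonal terms by conditioning, and the others by Cauchy–Schwarz, gives

$$\mathsf E(1_{G^c}|X|^2)\le(0.07+\sqrt{0.14})\,\sigma^2\le\sigma^2/2.\qquad∎$$

LEMMA 5. *For fixed $S$ and square-integrable Hilbert-valued $h$, put $\Delta h=h(x_S)-h(y_S)$. Then*

$$\mathsf E\bigl[\min(w(x),w(x^S))\,|\Delta h|^2\bigr]\ge\frac{\alpha b}4\,\mathsf E\bigl[1_G|\Delta h|^2\bigr].$$

*Proof.* Integrate the minimum over $x_{S^c}$. For a linear filter, the order of its two arguments does not depend on $x_{S^c}$. The integral is then $\min(g_S(x_S),g_S(y_S))$, which is at least $\beta/2$ on $G$.

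For a monotone filter, bound the minimum below by the product. By Harris's inequality [12], increasing functions of independent variables are positively correlated. So the integral is at least $g_S(x_S)g_S(y_S)$. Finally,

$$\begin{aligned}\mathsf E\bigl[g_S(x_S)g_S(y_S)|\Delta h|^2\bigr]&\ge\alpha\inf_a\mu\bigl(g_S|h-a|^2\bigr)\\&\ge\frac{\alpha\beta}2\inf_a\mu\bigl(1_{\{g_S\ge\beta/2\}}|h-a|^2\bigr)\ge\frac{\alpha\beta}4\,\mathsf E\bigl[1_G|\Delta h|^2\bigr].\qquad∎\end{aligned}$$

The idea is now to test each component of $f$ with exchanges whose density is inversely proportional to its degree.

Let $R_U$ denote the components of $R$ in $y$, with $x$ fixed. For disjoint $V$ and $S$, let $\Pi$ retain the $y$-components indexed by $V\cup W$ with $W\subseteq S$. This projection acts only on $y_{S^c}$. It therefore commutes with the exchange on $S$ and with multiplication by $\sqrt{w(x)}$. Since $\Pi H$ is unchanged by that exchange,

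$$\min(w(x),w(x^S))\,|\Pi f(y)-\Pi f(y^S)|^2\le2|\Pi R(x,y)|^2+2|\Pi R(x^S,y^S)|^2.$$

Regard $\Pi f$ as a function $h$ of the coordinates in $S$, with values in $L^2(\mu_V)$. Taking expectations and applying Lemma 5,

$$\frac{\alpha b}4\,\mathsf E\bigl[1_G|\Delta h|^2\bigr]\le4\sum_{W\subseteq S}\|R_{V\cup W}\|^2. \tag{14}$$

Write $h=f_V+u+v$ with $u=\sum_{i\in S}f_{V\cup\{i\}}$, and use $|\Delta h|^2\ge\frac12|\Delta u|^2-|\Delta v|^2$. Average (14) over a $\rho_V$-random $S\subseteq V^c$, where $\rho_V=\eta/(|V|+1)$. By Lemma 4,

$$\frac{\alpha b}4\Bigl[\frac{\rho_V}2\sum_{i\notin V}\|f_{V\cup\{i\}}\|^2-2\sum_{|W|\ge2}\rho_V^{|W|}\|f_{V\cup W}\|^2\Bigr]\le4\sum_W\rho_V^{|W|}\|R_{V\cup W}\|^2,$$

where $W$ ranges over subsets of $V^c$.

Now sum over $V$. From the terms with $|W|=j$, a component of degree $k$ receives total weight

$$\binom kj\Bigl(\frac{\eta}{k-j+1}\Bigr)^j=\eta^j\prod_{l=1}^j\frac{k-j+l}{l\,(k-j+1)}\le\eta^j,$$

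with equality for $j=1$. Therefore

$$\frac{\alpha b}4\Bigl(\frac\eta2-\frac{2\eta^2}{1-\eta}\Bigr)\operatorname{Var}_\mu f\le\frac{4\|R\|^2}{1-\eta}.$$

Since $\eta\le1/200$, Eq. (13) gives $\langle f,(I-P)f\rangle\ge(b\eta/33)\operatorname{Var}_\mu f$, which is (8). The initial density $w/\alpha$ has variance at most $1/\alpha$. The error bound follows by $L^2$ contraction and Cauchy–Schwarz. This proves Theorem 3. ∎

## C. ACCURACY OF THE CONTINGENCY TABLE

First consider a stationary run of $\ell$ phantoms, with $N=\gamma\ell\ge1$. The spectral gap gives $\operatorname{Var}\hat\alpha\le2\alpha/N$.

Transform the scores into uniform variables on $[0,1]$, using independent randomization at atoms. Including this randomization in the state preserves reversibility and the contraction factor $\lambda=1-\gamma$. Let $f$ be the centered indicator of an interval of length $p$. For four ordered times with successive gaps $t_1,t_2,t_3$, the expected product of the values of $f$ is

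$$\bigl\langle fP^{t_1}f,\;P^{t_2}(fP^{t_3}f)\bigr\rangle\le p^2\lambda^{t_1+t_3}+p\,\lambda^{t_1+t_2+t_3}.$$

Here we have split $fP^{t_3}f$ into its mean and its centered part. The empirical average of $f$ thus has fourth moment at most $24(p^2/N^2+p/N^3)$.

For $2^j\le2N$, the expected maximal error over the $2^j$ dyadic intervals of length $2^{-j}$ is consequently at most $C2^{-j/4}N^{-1/2}$. Sum over these levels, and use monotonicity between the points of the finest grid. With $F$ the true score distribution function, this gives

$$\mathsf E\sup_\theta|\hat F(\theta)-F(\theta)|\le CN^{-1/2}.$$

In the stream, $n$ is binomial with parameters $r$ and $\alpha$. Given $n$, the retrieved relevant documents are independent with law $\mu_w$. With probability at least $0.99$, we have $|n-\alpha r|\le C\sqrt{\alpha r}$ and $n\ge\alpha r/2$. The hypothesis on $r$ then makes $\gamma n$ a large multiple of $1/\alpha$. By Theorem 3, the last $\ell=\lfloor n/2\rfloor$ phantoms can be coupled to a stationary run with failure probability at most $0.01$.

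The empirical score distribution of all $r$ relevant documents is within $C/\sqrt r$ of $F$ with probability at least $0.99$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Combining these facts by Markov's inequality, with probability at least $0.9$,

$$\frac{|\hat r-r|}r+\sup_\theta\frac{|\hat R_+(\theta)-R_+(\theta)|}r\le\frac C{\alpha\sqrt{\gamma r}}.$$

The other cells follow by subtraction from known totals. This proves Corollary 1. ∎

## D. LOWER BOUNDS

**(a)** Take two binary terms with probabilities $p\in[\frac12,1]$ and $\beta$, and retrieve a document if either term occurs. Then $\alpha=p+(1-p)\beta$, and Assumption 2 holds.

A retrieved document equals $(0,1)$ with probability $\beta z$, where $z=(1-p)/\alpha$. Its conditional law on the other two possibilities does not depend on $p$. All $z\in[0,\frac12]$ occur, and

$$1-p=\frac z{1+(1-\beta)z}.$$

The probability that a procedure outputs $x_1=0$ is therefore a polynomial

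$$B(z)=\sum_{j=0}^nc_j\binom nj(\beta z)^j(1-\beta z)^{n-j},\qquad 0\le c_j\le1.$$

Let $\Phi(z)=(1+(1-\beta)z)B(z)-z$. If the error is at most $\varepsilon$ throughout the family, then $|\Phi|\le2\varepsilon$ on $[0,\frac12]$. On the complex disc $|z|\le3$, we have $|\Phi|\le7e^{6\beta n}$. At $z_0=-1/(1-\beta)\in[-2,-1]$, we have $|\Phi(z_0)|\ge1$.

Apply the two-constants theorem [17] to the disc slit along $[0,\frac12]$. It gives

$$1\le(2\varepsilon)^\omega\,(7e^{6\beta n})^{1-\omega},$$

where $\omega$ is the harmonic measure of the slit seen from $z_0$. This measure is bounded below on $[-2,-1]$, so $\beta n\ge c\log(1/\varepsilon)$ for small $\varepsilon$.

**(b)** Compare $p=\frac12$ with $p=\frac12+\Delta$, where $\Delta=c/\sqrt{\beta n}\le\frac14$. The two probabilities of observing $(0,1)$ are of order $\beta$ and differ by $O(\beta\Delta)$. The relative entropy between the two samples is thus $O(n\beta\Delta^2)$, so their distance is at most $\frac12$ for small $c$. The recalls differ by at least $\Delta/2$. Any estimator therefore errs by at least $\Delta/4$ with probability at least $\frac14$ under one of the two models.

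**(c)** Take $m$ binary terms, each with probability $\frac12+s/(2\sqrt m)$, where $s\in\{0,1\}$. Put $X=(2\sum_ix_i-m)/\sqrt m$, and retrieve when $X\ge z$, for a large fixed $z$.

As $m\to\infty$, the score tends to $N(s,1)$. Hence we may take $\beta/\alpha\to1$, and $\log(1/\alpha)$ is of order $z^2$. The event $X\ge\frac12$ shows that the two unfiltered laws eventually differ by more than $0.38$.

The two retrieved laws lie in an exponential family with statistic $X$, and their natural parameters differ by an amount tending to 1. The moment generating functions converge, because $X$ is uniformly subgaussian. The limiting relative entropy is therefore at most the largest variance of $N(s,1)$ conditioned on $[z,\infty)$, over $0\le s\le1$.

The excess over $z$ is stochastically dominated by an exponential variable of rate $z-1$, so this variance is at most $2/(z-1)^2$. Error $0.1$ on both models requires the two samples to differ by at least $0.18$. Pinsker's inequality then gives $n\ge cz^2$. ∎
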